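# When Correlation Is Optimal: Exact Limits of Graph-then-Time Networks for Phase Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Mycelium, a recent multi-task model for distribution grids, passes messages within each timestep and pools over time only in its readouts. On phase attribution, its reference configuration scores almost exactly the same as correlation matching. We ask whether such an architecture can do better, and answer the question for a transformer serving $n$ customers with independent loads. With a window proportional to $n$, correlation matching is asymptotically optimal among all graph-then-time networks that deliver $o(n)$ bits per timestep to the readout. It is also optimal at every width and precision if the network distinguishes only $o(n)$ classes of customers. Both conditions are sharp. For longer windows we determine the exact error exponent at every bit rate and every number of classes. The results allow non-Gaussian loads and meter noise as small as $e^{-o(n)}$. With accurate meters, every network in these families needs order $n\log n$ timesteps to bring the expected number of misattributed customers to zero. A network of width two with a second spatial pass needs only $O(n\log\log n)$.

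## 1 Introduction

Utilities often do not know which phase supplies a given customer. A simple remedy correlates the customer's load with the three phase totals at the serving transformer and selects the best match. This rule treats all other customers as noise, even when their loads are metered. A graph network sees those loads, so one would expect it to remove their contribution.

Wei et al. (2026) report a close numerical agreement that suggests otherwise. Their reference Mycelium model has phase accuracy 0.5713 on the test split and 0.4001 on the benchmark. Active power correlation scores 0.5741 and 0.3999. Their theory concerns how far messages travel. Distance is not the obstacle here, because their downlinks put each customer next to the serving transformer.

We examine a different design choice. Mycelium's backbone treats timesteps separately, and temporal pooling occurs afterwards. To cancel another customer's load, a network must know that customer's phase, and this knowledge emerges only over time. Our question is whether anything computed from a single snapshot can substitute for it. Our contributions are:

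- **Optimality of correlation.** No graph-then-time network beats correlation matching asymptotically unless both its bit width and its number of customer classes grow linearly in $n$. We place no limit on depth, communication edges, or computation.
- **Exact tradeoffs.** The optimal error exponent is that of correlation with the interference multiplied by a factor $D$. With $\beta$ bits per customer, $D$ is the distortion–rate function of the load. With $\kappa n$ classes, $D=1-\kappa$.
- **A narrow remedy.** One additional spatial pass after temporal pooling removes the interference term from the leading order of the required window.

## 2 Related Work

**Ordering space and time.** Gao and Ribeiro (2022) define graph-then-time networks and separate them from other temporal architectures in expressive power. Roy and Dasgupta (2026) give related separations, and Loukas (2020) derives depth and width bounds from communication complexity. These results concern which functions can be represented. We determine the optimal statistical error of an architecture on a grid task.

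**Phase identification.** Arya et al. (2011) recover phases from power balance by joint optimization. Bariya et al. (2020) give guarantees from voltage data, and Foggo and Yu (2019) study information losses in supervised identification. None characterizes what a graph-then-time network can achieve. Our two-pass learner applies multistage interference cancellation (Varanasi and Aazhang, 1990).

**Estimation under restricted access.** Our task amounts to estimating one regression coefficient when each sample is summarized separately. Duchi et al. (2014), Braverman et al. (2016), and Barnes et al. (2020) give communication lower bounds for entire parameter vectors, up to constant or logarithmic factors. Such bounds cannot certify a particular rule as optimal, and bounds based on the size of the raw score degenerate as the noise vanishes. Klartag and Regev (2011) and Sharan et al. (2019) obtain order bounds for nearly noiseless linear constraints.

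The closest sharp result we know is due to Celentano et al. (2020). For Gaussian designs, they show that approximate message passing is optimal among first order methods, and its first iteration is a correlation. Those methods access the covariates only through matrix–vector products. Our backbone may compute any function of an entire sample, subject only to a bit or symmetry constraint.

**Proof techniques.** We adapt the two-replica argument for random projections (Diaconis and Freedman, 1984; Reeves, 2017) and a refinement in the spirit of pinning lemmas (Montanari, 2008; Eldan, 2020). We also use the inequality of Glaeser (1963), local asymptotic normality (van der Vaart, 1998), and the tilting method of Shannon et al. (1967).

## 3 Task Overview and Architectures

### 3.1 Phase Attribution

A transformer serves customers $0,\dots,n$, whose phases $\sigma_j$ are independent and uniform on $\{1,2,3\}$. The centered loads $x_{j,t}$, $1\le t\le T$, are i.i.d. and independent of the phases. Their law $\gamma$ is sub-Gaussian, has a density, and has variance one. Each phase meter reports its total load plus independent Gaussian noise of variance $n\epsilon_n^2/3$. We assume

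$$\epsilon_n>0,\qquad \epsilon_n\to\epsilon\in[0,\infty),\qquad n^{-1}\log\epsilon_n\to0 .$$

Some noise is necessary, since one noiseless snapshot determines all phases almost surely.

We predict $\sigma_0$. Write $p_t=x_{0,t}$ and $\mathbf x_t=(x_{1,t},\dots,x_{n,t})$. The sum of the three meter readings does not involve the phases, so we discard it. The remaining two coordinates, rescaled, are

$$\mathbf y_t=n^{-1/2}p_t\mathbf u_{\sigma_0}+\Theta\mathbf x_t+\epsilon_n\mathbf z_t,\qquad \Theta=n^{-1/2}[\mathbf u_{\sigma_1}\cdots\mathbf u_{\sigma_n}].\tag{1}$$

Here $\mathbf z_t\sim N(0,I_2)$, and $\mathbf u_1,\mathbf u_2,\mathbf u_3\in\mathbb R^2$ satisfy $|\mathbf u_a|^2=2$ and $\mathbf u_a\cdot\mathbf u_b=-1$ for $a\ne b$. Thus a uniformly chosen $\mathbf u_a$ has mean zero and covariance $I_2$, and $\|\Theta\|_F=\sqrt2$. *Correlation matching* outputs

$$\arg\max_a\ \mathbf u_a\cdot\textstyle\sum_t p_t\mathbf y_t .$$

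### 3.2 Graph-then-Time Learners

A *graph-then-time learner* computes states $h_t=F_t(p_t,\mathbf y_t,\mathbf x_t)$ and predicts $\sigma_0$ by any function of $(p_t,\mathbf y_t,h_t)_{t\le T}$. The maps $F_t$ are arbitrary measurable functions. We study two families.

**Limited bits.** Each $F_t$ takes at most $2^{B_n}$ values, where $B_n/n\to\beta\in[0,\infty)$. Set $D=D_\gamma(\beta)$, where

$$D_\gamma(\beta)=\inf\{\mathbb E(x-\hat x)^2:\ x\sim\gamma,\ I(x;\hat x)\le\beta\text{ bits}\}.$$

For Gaussian loads, $D=4^{-\beta}$.

**Limited classes.** Customers $1,\dots,n$ are partitioned into $K_n$ fixed classes, where $K_n/n\to\kappa\in[0,1)$. Each $F_t$ is invariant under permutations of the loads within a class. Its width and precision are unlimited. Set $D=1-\kappa$.

Mycelium's design has both limitations. Its phase readout receives three 128-dimensional FP32 vectors per timestep. A customer's only static feature is its metering tier, so customers of one tier on one bus are interchangeable.

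In either family $0<D\le1$, and $D=1$ exactly when $\beta=0$ or $\kappa=0$, respectively. Put

$$s=\epsilon^2+D,\qquad s_0=\epsilon^2+1 ,$$

and let $\mathcal E^\star$ be the infimum of the error probability over the family.

## 4 Main Results

### 4.1 Windows Proportional to the Number of Customers

Let $\Psi(\lambda)$ be the optimal accuracy for recovering a uniform $a$ from $\sqrt\lambda\,\mathbf u_a+N(0,I_2)$. Explicitly, $\Psi(\lambda)=\mathbb E\,\Phi(Z+\sqrt{3\lambda})^2$, where $Z$ is standard normal with distribution function $\Phi$.

**Proposition 1 (Optimality of correlation).** *Let $T/n\to\alpha\in(0,\infty)$. The accuracy of correlation matching tends to $\Psi(\alpha/s_0)$, and in either family*

$$\limsup_n\,(1-\mathcal E^\star)\le\Psi(\alpha/s).$$

*If $D<1$, then $\liminf_n(1-\mathcal E^\star)>\Psi(\alpha/s_0)$. Hence correlation matching is asymptotically optimal if and only if $D=1$.*

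This does not follow from counting bits. For example, with $B_n=\sqrt n$ the readout receives order $n^{3/2}$ bits, far more than are needed to list every phase.

### 4.2 Longer Windows

**Proposition 2 (Exact error exponent).** *Let $T/n\to\infty$ and $T/n^2\to0$. In either family,*

$$\mathcal E^\star=\exp\Big(-\Big(\frac34+o(1)\Big)\frac{T}{n(\epsilon^2+D)}\Big).$$

*When $D=1$, correlation matching attains this exponent.*

Consequently $n\mathcal E^\star$, the expected number of misattributed customers, has a sharp threshold. For $T=c\,n\ln n$, it tends to zero if $c>4s/3$ and to infinity if $c<4s/3$. For Gaussian loads and accurate meters, each additional bit per customer divides the required window by four.

Both lower bounds on the error hold even when the readout is told every other customer's phase. The obstruction is that the backbone must summarize each snapshot without this information.

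### 4.3 A Second Spatial Pass

Consider the following learner. Every customer runs correlation matching on an initial part of the window and obtains a label $\tilde\sigma_j$. At each remaining timestep, customer $j$ sends $\mathbf u_{\tilde\sigma_j}x_{j,t}$ to the transformer, which returns

$$\mathbf y_t-n^{-1/2}\textstyle\sum_{j=0}^n\mathbf u_{\tilde\sigma_j}x_{j,t}.$$

Each customer adds back its own term and correlates again. All customers are treated symmetrically, and every message has two coordinates.

**Proposition 3 (Two passes).** *For every $\delta>0$ there is a constant $C$ such that this learner has error probability $o(1/n)$ whenever*

$$T\ge(\tfrac43+\delta)\,\epsilon_n^2\,n\ln n+Cn\ln\ln n .$$

If $\epsilon_n^2=O(1/\log n)$, then $O(n\log\log n)$ timesteps suffice. Every graph-then-time learner in either family needs $\Omega(n\log n)$.

| Learner | Window for $o(1)$ expected misattributions |
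|---|---|
| Correlation, or $o(n)$ bits, or $o(n)$ classes | threshold $\frac43(\epsilon^2+1)\,n\ln n$ |
| $\beta n$ bits | threshold $\frac43(\epsilon^2+D_\gamma(\beta))\,n\ln n$ |
| $\kappa n$ classes, any width | threshold $\frac43(\epsilon^2+1-\kappa)\,n\ln n$ |
| Two passes, width two | at most $(\frac43+\delta)\epsilon_n^2\,n\ln n+O(n\ln\ln n)$ |

**Scope.** The results are asymptotic and concern active power readings with i.i.d. loads. Mycelium also receives voltages, and its load profiles are correlated. We therefore do not predict its measured accuracy, and one of its other checkpoints does exceed the correlation baseline. For $D<1$, Proposition 1 brackets the optimal accuracy without determining it. We do not claim that the $n\log\log n$ term is optimal.

## 5 Conclusion

In this model, a backbone that processes snapshots separately improves on correlation only by describing a positive fraction of the load variation to every readout. More layers and more communication edges do not change that limit. Returning temporal estimates to the graph does, which suggests a concrete modification of Mycelium's phase head.

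## Appendix A. What a Snapshot Leaves Unresolved

**Conventions.** We drop boldface and take $n$ large. Constants $c,C>0$ do not depend on $n$, $t$, or the learner. Matrix norms are operator norms unless marked. We use two facts about the i.i.d. source $X\sim\gamma^n$.

- There are codebooks of at most $2^{B_n}$ words whose mean squared error per coordinate tends to $D_\gamma(\beta)$ (Berger, 1971).
- For codebooks of at most $2^{(\beta+o(1))n}$ words and $D'<D_\gamma(\beta)$, the probability that some word is within squared distance $nD'$ of $X$ tends to zero (Kieffer, 1991).

**Views.** A *view* is a measurable map $w(p,y,x)$. For fixed $(p,y)$, draw $X\sim\gamma^n$ independently of $\Theta$, and put

$$W=w(p,y,X),\qquad \mu=\mathbb E[X\mid W],\qquad \Sigma=\operatorname{Cov}(X\mid W).$$

**Lemma 1.** *For every learner in either family, each $h_t$ is determined by $p_t$, $y_t$ and a view satisfying the following, uniformly in $t,p,y$.*

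- *(V1) $\mathbb E\|\Sigma\|_F=o(n)$.*
- *(V2) $\mathbb P(|X-\mu|^2\le(D-\eta)n)\to0$ for every $\eta>0$.*
- *(V3) $\mathbb E\,\big|\mathbb E[e^{i\xi\cdot\Theta X}\mid W,\Theta]\big|^2\le2e^{-c\min(|\xi|^2,n)}$ for all $\xi\in\mathbb R^2$.*

*Proof.* Let $d$ be the difference of two independent loads. For every $q>0$ there is $\delta>0$ such that

$$\mathbb P\big(1-\cos(rd)\le\delta\min(r^2,1)\big)\le q\quad\text{for all }r>0.\tag{2}$$

Indeed, the event places $d$ within $C\sqrt\delta\min(1,1/r)$ of $(2\pi/r)\mathbb Z$. This set meets $[-L,L]$ in measure $O((L+1)\sqrt\delta)$, and $d$ has a density.

For a uniform phase $\sigma$ and $\zeta\in\mathbb R^2$,

$$|\mathbb Ee^{i\zeta\cdot u_\sigma}|^2=1-\tfrac29\textstyle\sum_{a<b}\big(1-\cos(\zeta\cdot(u_a-u_b))\big).$$

Given $\xi\neq0$, some pair has $r:=|\xi\cdot(u_a-u_b)|/\sqrt n\ge|\xi|/\sqrt n$. Let $X'$ be a conditionally independent copy of $X$ given $W$. The left side of (V3) equals $\mathbb Ee^{i\xi\cdot\Theta(X-X')}$. Averaging over $\Theta$ bounds it by

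$$\mathbb E\exp\Big(-\tfrac19\textstyle\sum_j\big(1-\cos(r(X_j-X_j'))\big)\Big).\tag{3}$$

*Limited bits.* Start with $W=F_t(p,y,X)$ and refine it repeatedly. In each cell, choose a unit top eigenvector $e$ of $\Sigma$ and append the integer in $[-n,n]$ nearest to $e\cdot X$. These choices can be made measurably in $(p,y)$.

After one step, the expected conditional variance of $e\cdot X$ is at most $\frac14+\mathbb E[|X|^2\mathbf 1_{|X|>n}]\le C$. By the law of total variance, the step lowers $\mathbb E\operatorname{tr}\Sigma$ by at least $\mathbb E\|\Sigma\|-C$. Initially $\mathbb E\operatorname{tr}\Sigma\le n$. So within $\lceil\sqrt n\rceil$ steps we reach $\mathbb E\|\Sigma\|\le\sqrt n+C$, and we stop there. Then

$$\mathbb E\|\Sigma\|_F\le(\mathbb E\|\Sigma\|\ \mathbb E\operatorname{tr}\Sigma)^{1/2}=O(n^{3/4}),$$

which is (V1). The view takes $M\le2^{B_n}(2n+1)^{\lceil\sqrt n\rceil}=2^{(\beta+o(1))n}$ values. Applying Kieffer's theorem to the values of $\mu$ gives (V2).

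Let $Q=\gamma^n\otimes\gamma^n$. For any event $E$, summing over the cells $A$ of $W$ gives

$$\mathbb P((X,X')\in E)=\sum_A\frac{Q(E\cap A^2)}{\gamma^n(A)}\le\sum_A\sqrt{Q(E\cap A^2)}\le\sqrt{MQ(E)} .$$

Take $E$ to be the event that at least $n/2$ coordinate differences satisfy the inequality inside (2). Then $Q(E)\le2^nq^{n/2}$, so a small fixed $q$ gives $\mathbb P((X,X')\in E)\le e^{-n}$. Outside $E$, the sum in (3) is at least $\frac\delta2\min(|\xi|^2,n)$. This proves (V3).

*Limited classes.* Let $W$ list the multiset of loads in each class. Given $W$, the loads are uniformly permuted within classes. Thus $\mu=\Pi X$, where $\Pi$ projects onto class-constant vectors, and $\|\Sigma\|\le2\max_jX_j^2$. Hence $\mathbb E\|\Sigma\|_F=O(\sqrt n\log n)$. Also $|X-\mu|^2=X^{\mathsf T}(I-\Pi)X$ has mean $n-K_n$ and variance $O(n)$. These give (V1) and (V2).

For (V3), choose at least $(n-K_n)/2\ge cn$ disjoint pairs of customers, each inside a class. Reveal all of $X$ except the order within these pairs. By Jensen's inequality, this can only increase the left side of (V3). For the finer view, $X'$ swaps each pair independently with probability $1/2$. By (2) with $q=1/2$, each pair contributes to (3) an independent factor whose mean is at most

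$$\tfrac34+\tfrac14e^{-\delta\min(r^2,1)/9}\le e^{-c\min(r^2,1)} .$$

Multiplying these bounds proves (V3). ∎

**Lemma 2 (Random projections).** *Let $U\in\mathbb R^n$, $\omega\in\mathbb C$ and $\mathcal W$ be functions of $X$, with $|\omega|\le1$. Let $U'$ be a conditionally independent copy of $U$ given $\mathcal W$. Then*

$$\mathbb E\Big|\mathbb E\big[\omega\big(e^{i\xi\cdot\Theta U}-e^{-|\xi|^2|U|^2/2n}\big)\,\big|\,\mathcal W,\Theta\big]\Big|^2\le\frac{|\xi|^2\,\mathbb E|U\cdot U'|}{n}+\frac{C|\xi|^3\,\mathbb E\|U\|_3^3}{n^{3/2}} .$$

*Proof.* For a fixed vector $a$, comparing characteristic functions factor by factor gives

$$|\mathbb Ee^{i\xi\cdot\Theta a}-e^{-|\xi|^2|a|^2/2n}|\le C|\xi|^3\|a\|_3^3/n^{3/2}.$$

Expand the square using two conditionally independent copies, and apply this bound to $a=U-U'$, $U$, and $-U'$. Up to the stated cubic error, the result is

$$\mathbb E\,\omega\overline{\omega'}\big(e^{-|\xi|^2|U-U'|^2/2n}-e^{-|\xi|^2(|U|^2+|U'|^2)/2n}\big).$$

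The two exponents are nonpositive and differ by $|\xi|^2|U\cdot U'|/n$. ∎

## Appendix B. Information in One Snapshot

**Likelihoods.** Fix $t$ and its view from Lemma 1. Define a reference measure $\nu$ on triples $(p,y,W)$ by taking $p\sim\gamma$, Lebesgue measure for $y$, and $W=w(p,y,X)$ with an independent $X\sim\gamma^n$.

For fixed $(p,y)$, let $g(\cdot)$ be the conditional density of $\Theta X+\epsilon_nz$ given $(W,\Theta)$. By (1), given $\Theta$ and $\sigma_0=a$, the observation $(p_t,y_t,W_t)$ has $\nu$-density

$$f_a=g(y-pu_a/\sqrt n).$$

Deleting the first term of (1) gives a probability law with density $f_0=g(y)>0$. Write $\mathbb E_0$ for expectation under this law given $\Theta$. Define

$$\zeta_a=\sqrt{f_a/f_0}-1,\qquad v=\max(s,\ s_0-|\mu|^2/n),\qquad V=p\,\frac{y-\Theta\mu}{v}.$$

**Lemma 3.** *There are deterministic numbers $j_t\in[0,1/s]$ such that, uniformly in $t$:*

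- *(a) $\mathbb E\,\mathbb E_0(\sqrt n\,\zeta_a-\frac12u_a\cdot V)^2\to0$.*
- *(b) $\mathbb E\,\mathbb E_0|V|^3\le C$.*
- *(c) $\mathbb E\,\|\mathbb E_0VV^{\mathsf T}-j_tI\|\to0$.*
- *(d) $\mathbb E\,(n\,\mathbb E_0\zeta_a^2)^2\le C$.*

*Proof.* It suffices to treat an arbitrary sequence $t=t(n)$. We first fix $(p,y)$ and take expectations over $(X,\Theta)$. Write $\varphi_v$ for the density of $N(0,vI_2)$ and $\hat g$ for the characteristic function of $g$.

*Step 1: an envelope independent of the noise level.* By (V3),

$$(\mathbb E|\hat g(\xi)|^2)^{1/2}\le\sqrt2\,e^{-c|\xi|^2/2}+\sqrt2\,e^{-cn/2}e^{-\epsilon_n^2|\xi|^2/2}.\tag{4}$$

The last term, multiplied by $(1+|\xi|)^3$, has integral $O(e^{-cn/2}(1+\epsilon_n^{-5}))=o(1)$. Set

$$\Lambda=\int(1+|b|)^{15}g(b)\,db+\int(1+|\xi|)^3|\hat g(\xi)|\,d\xi .$$

Then $\mathbb E\Lambda^2\le C$. For the first integral this follows from Jensen's inequality and the sub-Gaussianity of $\Theta X$. For the second it follows from Minkowski's inequality and (4).

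The third derivatives of $g$ are bounded by $C\Lambda$. Fix $b\in\mathbb R^2$ and let $\rho=\rho(b)=(1+|b|)^{-3}$. On the unit disc, the function $e\mapsto g(b+\rho e)$ differs from its quadratic Taylor polynomial by at most $C\Lambda\rho^3$. Its integral over the disc is at most $C\Lambda\rho^{-2}(1+|b|)^{-15}=C\Lambda\rho^3$. Equivalence of norms on quadratic polynomials gives

$$g(b)\le C\Lambda\rho(b)^3,\qquad\|\nabla^2g(b)\|\le C\Lambda\rho(b).$$

Nonnegativity of $g$ now gives $0\le g(b)-\tau|\nabla g(b)|+C_1\Lambda\rho(b)\tau^2$ for $0\le\tau\le1$. For large $C_1$ we may take $\tau^2=g(b)/(C_1\Lambda\rho(b))$, and we obtain

$$|\nabla\sqrt g(b)|^2\le C\Lambda\rho(b).$$

On the segment from $y$ to $y-pu_a/\sqrt n$, we have $\rho\le C(1+|p|)^3\rho(y)$. Therefore, for $k\le3$,

$$n(\sqrt{f_a}-\sqrt{f_0})^2\le C\Lambda(1+|p|)^5\rho(y),\qquad |V|^kf_0\le C\Lambda|p|^k(|y|+|\Theta\mu|)^k\rho(y)^3.\tag{5}$$

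Every moment of $\Theta\mu=\mathbb E[\Theta X\mid W,\Theta]$ is bounded. So for fixed $(p,y)$, the quantities in (5) are bounded in $L^{3/2}$ and hence uniformly integrable. Their expectations are dominated by a fixed function integrable against $\gamma(dp)\,dy$. This proves (b), and Minkowski's inequality gives (d). It also allows us to integrate the limits in probability obtained below.

*Step 2: the unresolved load is Gaussian.* Apply Lemma 2 with $U=X-\mu$, $\omega=1$ and $\mathcal W=W$. Its bound tends to zero, since $\mathbb E\|U\|_3^3=O(n)$ and $\mathbb E|U\cdot U'|\le\mathbb E\|\Sigma\|_F=o(n)$. Moreover,

$$\mathbb E|\mu\cdot U|\le\mathbb E\big[|\mu|\,\|\Sigma\|_F^{1/2}\big]\le(n\,\mathbb E\|\Sigma\|_F)^{1/2}=o(n).$$

Since $|X|^2/n\to1$ in probability, we get $|U|^2/n=1-|\mu|^2/n+o_P(1)$. Property (V2) then yields

$$v=s_0-|\mu|^2/n+o_P(1)=\epsilon_n^2+|U|^2/n+o_P(1).\tag{6}$$

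Thus $\hat g(\xi)-e^{i\xi\cdot\Theta\mu-v|\xi|^2/2}\to0$ in $L^2$ for each $\xi$. By (4), the bound $v\ge s>0$, and Fourier inversion,

$$\|g-\varphi_v(\cdot-\Theta\mu)\|_{C^1(\mathbb R^2)}\to0\quad\text{in probability}.$$

As $\Theta\mu$ is tight and $s\le v\le s_0$, the Gaussian density is bounded away from zero near $y$ in probability. The mean value theorem gives

$$\sqrt n(\sqrt{f_a}-\sqrt{f_0})-\tfrac12(u_a\cdot V)\sqrt{f_0}\to0\quad\text{in probability}.$$

Together with Step 1, this proves (a).

*Step 3: the information is at most $1/s$.* Put

$$H_v(b)=v^{-2}bb^{\mathsf T}\varphi_v(b)=\nabla^2\varphi_v(b)+v^{-1}\varphi_v(b)I .$$

Steps 1 and 2 show that $VV^{\mathsf T}f_0-p^2H_v(y-\Theta\mu)\to0$ in $L^1$. The Fourier transform of $H_v$ is $(I/v-\xi\xi^{\mathsf T})e^{-v|\xi|^2/2}$, which has a fixed integrable bound for $v\ge s$.

Apply Lemma 2 with $U=\mu$, with constant $\mathcal W$, and with $\omega$ a normalized entry of this transform. Here $\mathbb E\|\mu\|_3^3=O(n)$. Also $\mathbb E(U\cdot U')^2=\|\mathbb E\mu\mu^{\mathsf T}\|_F^2\le n$, because $\mathbb E\mu\mu^{\mathsf T}\preceq I$. By Fourier inversion, we may therefore replace $\Theta\mu$ by a conditionally $N(0,|\mu|^2I/n)$ vector in $\mathbb E[H_v(y-\Theta\mu)\mid\Theta]$, at a cost of $o(1)$ in $L^1$.

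This replacement changes $\varphi_v$ into $\varphi_{v+|\mu|^2/n}$, and $v+|\mu|^2/n\to s_0$ by (6). Hence

$$\mathbb E[VV^{\mathsf T}f_0\mid\Theta]-p^2\big(\nabla^2\varphi_{s_0}(y)+\varphi_{s_0}(y)\,\mathbb E[1/v]\,I\big)\to0\quad\text{in }L^1 .$$

Integrate over $(p,y)$. The Hessian integrates to zero, so (c) holds with

$$j_t=\iint p^2\varphi_{s_0}(y)\,\mathbb E[1/v]\,\gamma(dp)\,dy\le1/s .\qquad∎$$

## Appendix C. Lower Bounds on the Error

Give the readout $\Theta$ and all the views. Given $\Theta$ and $\sigma_0$, the snapshots are independent. The likelihood ratio of phase $a$ against the law behind $\mathbb E_0$ is $L_a=\prod_t(1+\zeta_{a,t})^2$.

Put $m=T/n$ and $J=n^{-1}\sum_tj_t\le m/s$. Lemma 3(a,b) makes $n\zeta_{a,t}^2$ uniformly integrable. Together with (c) and Markov's inequality, this gives

$$\sum_t\mathbb E_0\zeta_{a,t}\zeta_{b,t}=\tfrac14J\,u_a\cdot u_b+o(m),\qquad\sum_t\mathbb E_0\big[\zeta_{a,t}^2\mathbf 1_{|\zeta_{b,t}|>\eta}\big]=o(m)\tag{7}$$

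for each $\eta>0$, in probability over $\Theta$. Since $T=o(n^2)$, part (d) and a union bound give $\max_t\mathbb E_0\zeta_{a,t}^2\to0$ in probability. Below we fix $\Theta$ in sets of probability tending to one on which these limits hold uniformly.

**The bound in Proposition 1.** Pass to a subsequence with $J\to\lambda\le\alpha/s$. From $\mathbb E_0(1+\zeta_{a,t})^2=1$ we get $\mathbb E_0\zeta_{a,t}=-\frac12\mathbb E_0\zeta_{a,t}^2$. By (7) and the Lindeberg–Feller theorem, jointly in $a$,

$$\sum_t\zeta_{a,t}\Rightarrow\tfrac12\sqrt\lambda\,u_a\cdot Z-\tfrac\lambda4,\qquad\sum_t\zeta_{a,t}^2\to\tfrac\lambda2,\qquad\max_t|\zeta_{a,t}|\to0,$$

where $Z\sim N(0,I_2)$. Expanding the logarithm gives $L_a\Rightarrow\exp(\sqrt\lambda\,u_a\cdot Z-\lambda)$. These limits are the likelihood ratios of the Gaussian problem defining $\Psi(\lambda)$. They have mean one, as do the $L_a$, so the $L_a$ are uniformly integrable. The optimal accuracy $\frac13\mathbb E_0\max_aL_a$ therefore tends to $\Psi(\lambda)\le\Psi(\alpha/s)$. ∎

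**The lower bound in Proposition 2.** Every rule errs with probability at least $\frac13\mathbb E_0\min(L_1,L_2)$. Fix $0<\eta<1/2$ and let $G_t=\{|\zeta_{1,t}|,|\zeta_{2,t}|\le\eta\}$. Suppressing $t$ inside expectations, define

$$b_t=\mathbb E_0[(\zeta_1^2+\zeta_2^2)\mathbf 1_{G_t^c}],\qquad c_t=\mathbb E_0[\zeta_1^2+\zeta_2^2],\qquad A_t=\mathbb E_0[(1+\zeta_1)(1+\zeta_2)\mathbf 1_{G_t}].$$

We have $\sum_t b_t=o(m)$, $\sum_t c_t=O(m)$, and $\max_t c_t\to0$. Outside $G_t$,

$$(1+\zeta_1)^2+(1+\zeta_2)^2\le C_\eta(\zeta_1^2+\zeta_2^2).\tag{8}$$

Thus $A_t=1-\frac12\mathbb E_0(\zeta_1-\zeta_2)^2-O_\eta(b_t)$. Since $|u_1-u_2|^2=6$, equation (7) gives

$$\textstyle\prod_tA_t=\exp(-\frac34J+o(m)).$$

Let $Q_t$ be the probability law with density $(1+\zeta_1)(1+\zeta_2)\mathbf 1_{G_t}/A_t$ relative to the law behind $\mathbb E_0$. Let $Q=\bigotimes_t Q_t$ and $\ell_t=\ln\frac{1+\zeta_{1,t}}{1+\zeta_{2,t}}$. By Jensen's inequality,

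$$\mathbb E_0\min(L_1,L_2)\ge\Big(\prod_tA_t\Big)\,\mathbb E_Qe^{-|\sum_t\ell_t|}\ge\Big(\prod_tA_t\Big)\,e^{-\mathbb E_Q|\sum_t\ell_t|}.$$

On $G_t$ we have $\ell_t^2\le C(\zeta_1^2+\zeta_2^2)$, so $\mathbb E_Q\ell_t^2\le Cc_t$. To control the mean, use the identity

$$2(1+\zeta_1)(1+\zeta_2)\sinh\ell_t=(1+\zeta_1)^2-(1+\zeta_2)^2 .$$

Its right side has $\mathbb E_0$-mean zero, so (8) gives $|\mathbb E_Q\sinh\ell_t|\le C_\eta b_t$. Also $|\sinh\ell_t-\ell_t|\le C\eta\ell_t^2$ on $G_t$. By independence,

$$\mathbb E_Q\Big|\sum_t\ell_t\Big|\le C\eta m+o(m)+C\sqrt m .$$

Since $m\to\infty$, the error is at least $\exp(-(\frac3{4s}+C\eta+o(1))m)$. Average over $\Theta$ and let $\eta\to0$. ∎

## Appendix D. Learners Attaining the Bounds

We use the Bernstein and Hanson–Wright inequalities and the net bound for operator norms in their standard forms (Vershynin, 2018, Theorems 2.8.1 and 6.2.1, and Section 4.4).

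**Lemma 4 (Residual matching).** *Fix $\sigma_0$ and let $r_t=N^{-1/2}p_tu_{\sigma_0}+w_t$ for $t\le T'$. Suppose the $w_t$ are i.i.d., centered, and independent of the $p_t$, with covariance at most $I$ and bounded sub-Gaussian norm. As $N\to\infty$, the rule $\arg\max_au_a\cdot\sum_tp_tr_t$ errs with probability at most $2\exp(-(\frac34-o(1))T'/N)$.*

*Proof.* For $b\ne\sigma_0$, let $Y=p_t(u_{\sigma_0}-u_b)\cdot r_t$. It has bounded sub-exponential norm, mean $3/\sqrt N$, and second moment at most $6+O(1/N)$. Hence

$$\mathbb Ee^{-Y/(2\sqrt N)}\le1-\frac3{2N}+\frac3{4N}+O(N^{-3/2}).$$

Apply Chernoff's bound to each of the two wrong phases. ∎

**Backbone.** With limited bits, let $h_t$ be the index of the codeword nearest to $x_t$ in a codebook from Appendix A. With limited classes, let $h_t$ list the class sums. Put $\hat x_t=\mathbb E[x_t\mid h_t]$ and $G=\mathbb E\hat x_t\hat x_t^{\mathsf T}$. In both cases,

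$$\mathbb Ex_t\hat x_t^{\mathsf T}=G,\qquad 0\preceq G\preceq I,\qquad \operatorname{tr}(I-G)/n\to D.$$

By Jensen's inequality, $\hat x_t$ has bounded sub-Gaussian norm. From the first $T_1$ snapshots, the readout forms

$$\Gamma=T_1^{-1}\textstyle\sum_{t\le T_1}y_t\hat x_t^{\mathsf T}=\Theta G+\Delta .$$

Given the phases, $\Delta$ is centered, and each bilinear form of a summand in unit vectors has bounded sub-exponential norm. Bernstein's inequality on $1/4$-nets gives

$$\mathbb P(\|\Delta\|>\eta)\le2\cdot9^{n+2}e^{-cT_1\min(\eta^2,\eta)}.\tag{9}$$

For deterministic $0\preceq A\preceq I$, the Hanson–Wright inequality gives

$$\mathbb P\big(\|\Theta A\Theta^{\mathsf T}-n^{-1}\operatorname{tr}(A)I\|>\eta\big)\le Ce^{-c_\eta n}.\tag{10}$$

**The upper bound in Proposition 2.** Fix $\eta\in(0,1)$. Take $T_1=\lceil\sqrt{nT}\rceil$, so that $n\ll T_1\ll T$, and set $\hat\Theta=\Gamma(G+\eta I)^{-1}$. Then

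$$\Theta-\hat\Theta=(\eta\Theta-\Delta)(G+\eta I)^{-1}.$$

If $\|\Delta\|\le\eta$, this matrix has norm at most $1+\sqrt2$. In that case we also have $\|(\Theta-\hat\Theta)G^{1/2}\|^2\le2\eta$, because $\|(G+\eta I)^{-1}G^{1/2}\|\le1/(2\sqrt\eta)$.

For $t>T_1$, use the residual

$$r_t=y_t-\hat\Theta\hat x_t=n^{-1/2}p_tu_{\sigma_0}+\Theta(x_t-\hat x_t)+(\Theta-\hat\Theta)\hat x_t+\epsilon_nz_t .$$

Condition on the phases and the first $T_1$ snapshots. The last three terms are uncorrelated. By (9) and (10), outside an event of probability $O(e^{-c_\eta n})$, their sum has covariance at most $(s+4\eta)I$ and bounded sub-Gaussian norm.

Rescale and apply Lemma 4 with $N=n(s+4\eta)$. The exceptional probability is negligible because $T/n=o(n)$. Letting $\eta\to0$ gives the claimed exponent. When $D=1$, the same lemma applies directly to $r_t=y_t$, which is correlation matching. ∎

**The remaining claims of Proposition 1.** By (10) and the central limit theorem, $T^{-1/2}\sum_tp_ty_t$ converges to $N(\sqrt\alpha\,u_{\sigma_0},s_0I)$ given $\sigma_0$. Correlation matching therefore has limiting accuracy $\Psi(\alpha/s_0)$.

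Now suppose $D<1$ and take $T_1=\lfloor T/2\rfloor$. Along subsequences, $\operatorname{tr}(G^2)/n\to k\ge(1-D)^2>0$. Use $r_t=y_t$ in the first half of the window and $r_t=y_t-\eta\Gamma\hat x_t$ in the second.

By (9), $\|\Gamma\|\le C_\alpha$ with probability tending to one. Each entry of $\Delta G\Theta^{\mathsf T}$ is centered with variance $O(1/T_1)$ given the phases. Condition on the phases and the first half. By (10), the noise in a second-half residual has covariance

$$\Theta\Theta^{\mathsf T}+\epsilon_n^2I-\eta(\Gamma G\Theta^{\mathsf T}+\Theta G\Gamma^{\mathsf T})+\eta^2\Gamma G\Gamma^{\mathsf T}=(s_0-2\eta k)I+O(\eta^2)+o_P(1).$$

Third moments are bounded, so the central limit theorem applies conditionally to the second half of $T^{-1/2}\sum_tp_tr_t$. It applies uniformly over convex sets, which include the decision regions. Dropping the $O(\eta^2)$ term changes the Gaussian law by $O(\eta^2)$ in total variation. Adding the two halves, the accuracy is at least

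$$\Psi\big(\alpha/(s_0-\eta k)\big)-C\eta^2-o(1).$$

Since $\Psi'>0$, this exceeds $\Psi(\alpha/s_0)$ by a positive constant for a small fixed $\eta$. ∎

**Proof of Proposition 3.** Use $T_1=\lceil C_1n\ln\ln n\rceil$ snapshots in the first pass, and let $k=\lceil n/\ln n\rceil$. Condition on the phases. Fix a set $A$ of $k$ customers and a wrong label $b_j$ for each $j\in A$. If all of them receive these labels, then $\sum_{t\le T_1}Y_t\le0$, where

$$Y_t=k^{-1/2}\textstyle\sum_{j\in A}x_{j,t}(u_{\sigma_j}-u_{b_j})\cdot y_t .$$

Each $Y_t$ is an inner product of two planar vectors with bounded sub-Gaussian norms, and its mean is $3\sqrt{k/n}$. Bernstein's inequality bounds the probability of this event by $e^{-cT_1k/n}$.

There are at most $(2e(n+1)/k)^k=e^{O(k\ln\ln n)}$ choices of the set and labels. So for large $C_1$, fewer than $k$ first-pass labels are wrong, except with probability $e^{-k}=o(1/n)$.

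Let $\tilde\Theta$ be built from the first-pass labels. On this event, $\|\Theta-\tilde\Theta\|_F^2\le6/\ln n$. In the second pass, customer $0$ correlates against

$$r_t=n^{-1/2}p_tu_{\sigma_0}+(\Theta-\tilde\Theta)x_t+\epsilon_nz_t .$$

Condition on the first pass and divide by $\sqrt{s'}$, where $s'=\epsilon_n^2+6/\ln n$. Lemma 4 applies with $N=ns'\to\infty$. It gives error $o(1/n)$ once the second pass has

$$(\tfrac43+\delta)N\ln n=(\tfrac43+\delta)(\epsilon_n^2\,n\ln n+6n)$$

snapshots. Adding $T_1$ completes the proof. ∎
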